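# Twice the Depth Is Necessary: Counting Minimal Complexity Mappings Between Domains Without Shallow Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Wolf and Benaim explain unsupervised cross-domain mapping by arguing that few networks of the minimal depth $n$ carry one distribution to another. They bound the number of such networks by the number of symmetries of depth $2n$ of either domain. We study how far this bound can be improved in their model of invertible Leaky ReLU networks. Mappings are compared by their outputs, $n$ is fixed, and the dimension $M$ is sufficiently large.

For every $n\ge2$, we construct two finitely supported domains whose symmetries of depth below $2n$ are all close to the identity, and which nevertheless have $\exp(\Omega(M))$ pairwise distant minimal mappings. The depth $2n$ therefore cannot be lowered by a single layer. If $n\ge12$ and symmetries are excluded only below depth $2n-12$, the count can reach $\exp(\Theta(M^2\log M))$, the largest possible for domains of polynomial size. For the Wasserstein discrepancy and $n\ge5$, a count of $\exp(\Omega(M^2\log M))$ is possible even when symmetries are excluded up to a depth exponential in $M$.

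## 1 Introduction

CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) learn meaningful correspondences from two unmatched collections of images. Matching distributions cannot account for this, since a correct mapping can be composed with any density preserving mapping (DPM) of either domain.

Galanti et al. (2018) propose that depth resolves the ambiguity. If $n$ is the least depth at which the two distributions can be matched, their main theorem bounds the number of solutions of depth $n$ by the number of DPMs of depth $2n$. They predict that shallow DPMs are rare, and they test this by searching for DPMs that are far from the identity.

The doubling is a weak point of this argument. Depth $n$ is the depth at which the distributions can only just be matched, while networks of depth $2n$ are far more expressive. It is natural to hope that excluding DPMs of depth about $n$ would suffice, or would at least leave only a few minimal mappings.

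We show that both hopes fail for networks of fixed depth and sufficiently large width. For every $n\ge2$, two domains can be free of DPMs far from the identity up to depth $2n-1$ and still have exponentially many minimal mappings. For $n\ge12$, giving up twelve more layers allows as many minimal mappings as the capacity of the architecture permits, up to a factor in the exponent that depends only on $n$. These domains have polynomially many points, the mappings match them exactly, and the conclusions hold at constant tolerances. A second example shows that, for the Wasserstein discrepancy, no function of $n$ can take the place of $2n$.

Sec. 2 fixes the model. Sec. 3 defines rigid domains and explains the idea of the construction. The results are stated in Sec. 4, and earlier work is discussed in Sec. 5. The constructions and proofs are in the appendices.

## 2 The Alignment Problem and Its Discrepancies

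We use the networks of Galanti et al. (2018). Let $\sigma$ be the Leaky ReLU with slope $0<a\ne1$, applied to each coordinate. A *network* is a function

$$f=F[W_{n+1},\dots,W_1]=W_{n+1}\circ\sigma\circ\cdots\circ\sigma\circ W_1,$$

where the $W_i$ are invertible $M\times M$ matrices. Its complexity $C(f)$ is the least possible $n$. Since $\sigma^{-1}(z)=-\sigma(-z/a)$, networks form a group, with $C(f^{-1})=C(f)$ and $C(f\circ g)\le C(f)+C(g)$.

A domain $A$ is a distribution $D_A$ on $\mathbb R^M$, and $f\circ D_A$ is its image under $f$. We compare points by one of three *costs*:

$$\rho_{\rm ray}(x,y)=\mathbf 1[x\notin\mathbb R_{>0}\,y],\qquad \rho_{\rm tv}(x,y)=\mathbf 1[x\ne y],\qquad \rho_{\rm W}(x,y)=\min\{\|x-y\|_1,1\}.$$

Each cost $\rho$ gives a discrepancy between distributions and a distance between mappings:

$$\operatorname{disc}(D_1,D_2)=\inf_{\text{couplings of }D_1,D_2}\mathbb E\,\rho(x,y),\qquad d_A(f,g)=\mathbb E_{x\sim D_A}\,\rho(f(x),g(x)).$$

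On finitely supported distributions that avoid the origin, $\rho_{\rm ray}$ gives exactly the discrepancy of Galanti et al., with network discriminators of unlimited depth and the 0–1 loss (Lem. 1). The other two costs give total variation and a Wasserstein distance. We call $\rho_{\rm ray}$ and $\rho_{\rm tv}$ *invariant*, because they are unchanged when a network is applied to both arguments.

Let $C^\epsilon_{A,B}$ be the least complexity of a network $f$ with $\operatorname{disc}(f\circ D_A,D_B)\le\epsilon$. The networks that attain it are the *minimal mappings*, and they form the set $H_\epsilon(A,B)$. A mapping is *exact* if $f\circ D_A=D_B$. We write $P_\epsilon(A,B)$ for the largest number of minimal mappings whose pairwise distances are at least $1/10$.

## 3 Rigid Domains

### 3.1 A Measure of Rigidity

Galanti et al. count networks up to a relation that compares their hidden layers. That relation can separate networks that agree on the whole support. To express the absence of symmetries, we follow their experiment instead and measure how far a DPM moves the samples. Cor. 1 returns to the layerwise relation.

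**Definition 1 (Rigidity).** A domain $A$ is *$(L,\delta)$-rigid* if every network $\Pi$ with $C(\Pi)\le L$ satisfies

$$d_A(\Pi,\mathrm{Id})\le13\operatorname{disc}(\Pi\circ D_A,D_A)+\delta.$$

The value 13 is the constant that our examples achieve. In these terms, the argument behind the counting theorem of Galanti et al. takes the following form, which needs no identifiability assumption.

**Proposition 1.** Let the cost be invariant and let $n=C^\epsilon_{A,B}$. If $A$ is $(2n,\delta)$-rigid, then any two minimal mappings are at distance at most $26\epsilon+\delta$. In particular, $P_\epsilon(A,B)=1$ when $\epsilon,\delta\le1/300$.

*Proof.* For $f,g\in H_\epsilon(A,B)$, the network $\Pi=g^{-1}\circ f$ has complexity at most $2n$. By invariance, $\operatorname{disc}(\Pi\circ D_A,D_A)=\operatorname{disc}(f\circ D_A,g\circ D_A)\le2\epsilon$ and $d_A(\Pi,\mathrm{Id})=d_A(f,g)$. ∎

### 3.2 An Illustrative Example

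The following informal picture explains why the factor two is needed. Let $[\alpha]_p$ denote a number $\alpha$, stored together with a record of $p$ iterations of a sawtooth function on it. One invertible layer can add an iteration to the record or erase the last one. Consider points of the form

$$A:\ \big([\alpha_1]_0,\ [\beta_1]_{2n},\ [\alpha_2]_n,\ [\beta_2]_n\big),\qquad B:\ \big([\alpha_1]_n,\ [\beta_1]_n,\ [\alpha_2]_0,\ [\beta_2]_{2n}\big).$$

Each point has a twin, obtained by exchanging $\alpha_j$ with $\beta_j$ for both values of $j$.

A point of $A$ can be sent to either twin in $B$ by $n$ layers. No record changes its length by more than $n$, and exchanging two records of equal length is a linear operation. Sending a point to its own twin, in either domain, requires extending a record from length $0$ to length $2n$.

To turn this picture into a theorem, we attach random keys to the points, which excludes all other DPMs. We also let the network make different choices between twins on different parts of the domain, at no extra depth.

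## 4 Counting Minimal Complexity Mappings

Throughout, $c>0$ and $c_1$ denote absolute constants.

**Theorem 1.** Let $n,r$ be integers with $\max\{2,n/2\}\le r\le n$, and let $\delta>0$. There is $c'=c'(n,\delta)>0$ such that, for all sufficiently large $M$, there are domains $A$ and $B$ with the following properties. Each is supported on at most $16n^3M^3$ points of $[-1,1]^M$, and for each of the three costs:

1. $C^\epsilon_{A,B}=n$ for all $0\le\epsilon<1/10$.
2. Both $A$ and $B$ are $(2r-1,\delta)$-rigid.
3. There are at least $\exp(c'M)$ exact mappings of complexity $n$ with pairwise distances at least $1/8$. If $r\le n-6$, there are at least $\exp\big(c(n-r)^2M^2\ln M\big)$ such mappings.

*Proof.* See Appendix D.1.

With $r=n$, this shows that Prop. 1 is sharp. Rigidity of one domain up to depth $2n$ leaves one minimal mapping, while rigidity of both domains up to depth $2n-1$ can leave exponentially many.

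The larger count in item 3 is also sharp.

**Proposition 2.** Let $A$ and $B$ each be supported on at most $N'$ points of $[-1,1]^M$. Let $\epsilon\le1/40$ and $n=C^\epsilon_{A,B}\ge1$. For each of the three costs,

$$\ln P_\epsilon(A,B)\le c_1n^2M^2\ln(2nMN').$$

For the domains of Thm. 1, this bound is $O(n^2M^2\ln M)$. For $n\ge12$, it is attained up to a factor depending only on $n$ when $r=n-6$, and up to an absolute constant when $r=\lceil n/2\rceil$.

Thm. 1 also gives a lower bound on the quantity that Galanti et al. bound from above. They call two networks of equal complexity *$\epsilon_1$-similar* if the networks have minimal decompositions whose partial networks $F[W_i,\dots,W_1]$ and $F[V_i,\dots,V_1]$ send $D_A$ to distributions with discrepancy at most $\epsilon_1$, for every $i$.

**Corollary 1.** Take $r=n$ and $\delta=\epsilon_1=1/2000$ in Thm. 1, and use an invariant cost. Then no two of the $\exp(c'M)$ mappings are $\epsilon_1$-similar.

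A few paired samples do not remove the ambiguity.

**Corollary 2.** Take $r\le n-6$ in Thm. 1. Consider a learner that knows $D_A$ and $D_B$, and knows that the target is an exact minimal mapping. Suppose that it queries the target at no more than $c(n-r)^2M^2\ln M$ points of the support of $D_A$, possibly adaptively. Then, for some such target, the expected distance between its output and the target is at least $3/8$.

For $r=\lceil n/2\rceil$, this number of pairs has the order of the VC bound for fully supervised learning with depth $n$ and width $M$ (Bartlett et al., 2019).

Prop. 1 uses invariance, which the Wasserstein cost lacks. Galanti et al. also report experiments with Wasserstein GANs, so one may ask whether a larger depth than $2n$ restores the bound in that case. It does not.

**Theorem 2.** Let $n\ge5$ and $\delta>0$, let $M$ be sufficiently large, and let $L$ be an integer with $2n\le L\le e^{cM}$. For the cost $\rho_{\rm W}$, there are $(L,\delta)$-rigid domains $A$ and $B$, each supported on at most $2L^3M^3$ points of $[-1,1]^M$, such that for all $0<\epsilon<1/10$,

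$$C^\epsilon_{A,B}=n\qquad\text{and}\qquad P_\epsilon(A,B)\ge\exp(cn^2M^2\ln M).$$

*Proof.* See Appendix D.2. Prop. 2 and the corollaries are proved in Appendix D.3.

## 5 Discussion

The closest work is that of Galanti et al. (2018). The later risk bounds of Galanti et al. (2021) involve the largest distance to another well-fitting hypothesis, which is expected to be small for minimal architectures. Their paper acknowledges that an earlier assumption of this kind need not hold in practice. Likewise, de Bézenac et al. (2019) argue that complexity alone cannot express the semantics of a task. We know of no earlier example that shows the doubling of depth to be necessary, or that gives a lower bound on the number of minimal mappings between rigid domains.

When the admissible mappings are closed under composition and inversion, ambiguity and symmetry are equivalent. Moriakov et al. (2020) prove this for the exact solutions of CycleGAN. Syrota et al. (2026) prove it for isometric alignments, and show that such symmetries are generically absent. Networks of bounded depth are not closed under composition, and Thm. 1 measures the resulting gap.

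Other assumptions can restore identifiability. Shrestha et al. (2026) show that one paired sample suffices under a sparsity condition on the Jacobian. By Cor. 2, minimal depth and the absence of shallow symmetries give no such guarantee. Goldwasser et al. (2023) prove a lower bound for unsupervised translation by planting independent ambiguities in a specially chosen family of translators. Our ambiguities are also independent, but the family is prescribed, and all the alternatives must have exactly the minimal depth.

Several of our tools are borrowed. Sawtooth functions separate depths as in Telgarsky (2016); see Safran (2026) for separations between consecutive depths, and Koehler et al. (2021) for depth lower bounds for invertible networks. The sign pattern bound and the bit extraction in Lem. 5 are due to Bartlett et al. (1998; 2019). Adding and erasing records follows reversible computation (Bennett, 1989). What we add is the arrangement of Sec. 3.2, the way to choose between twins without spending a layer, and the proof of rigidity.

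## 6 Conclusion

For networks of fixed depth and large width, counting minimal mappings through symmetries requires symmetries of the full depth $2n$, and the method fails for the Wasserstein discrepancy.

These are worst-case statements. The domains are artificial, and for fixed $\delta$ our construction needs a width of order $n^{O(n)}$. They do not decide whether the simplicity hypothesis holds for natural images. It also remains open whether the count at the last layer, $r=n$, can be raised from $\exp(\Omega(M))$ to $\exp(\Omega(M^2\log M))$.

## A A Formal Description of the Domains

### A.1 Parameters

For Thm. 1, set $L=2n$ and $k=\max\{1,\lfloor(n-r-2)/4\rfloor\}$. For Thm. 2, set $r=n$ and $k=\lfloor(n-1)/4\rfloor$. In both cases, let

$$\eta=\min\{\delta/4,1/20\},\qquad q=\lfloor M/250\rfloor,\qquad N=(LM)^3.$$

If $c$ is small and $M$ is large, then $\ln(4N)\le q/32$.

The sawtooth functions $s_K(t)=\operatorname{dist}(Kt,2\mathbb Z)$ map $[0,1]$ to itself and satisfy $s_K\circ s_{K'}=s_{KK'}$. For $1\le p\le2r$, let

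$$K_p=\lfloor q/n\rfloor\quad(p\ne r),\qquad K_r=\big\lceil(12/\eta)(500n)^{2n}\big\rceil.$$

Put $\Lambda_p=K_1\cdots K_p$ and $t_p=s_{\Lambda_p}$, and let $t_0$ be the identity. For large $M$ and $p\ne r$, we have $(M+1)/K_p\le500n$. Therefore,

$$3(M+1)^{p-1}/\Lambda_p\le\eta/4\qquad\text{for }r\le p\le2r.\tag{1}$$

This range includes $p=n$. Finally, let

$$m=\lfloor q/K_r\rfloor,\qquad \kappa=\lfloor\tfrac12\log_2M\rfloor,\qquad \Omega=[q]\times[q]\times[k]\times[k]\times[\kappa].$$

### A.2 Items and Records

Draw $N$ independent *items*. Each consists of the following independent, uniformly distributed components:

- a *class* $\tau\in[m]$ and an *address* $u=(u_1,\dots,u_5)\in\Omega$;
- four *seeds* $\nu_1^{\pm},\nu_2^{\pm}\in\{j/\Lambda_{2r}:0\le j<\Lambda_{2r}\}$;
- a *clock seed* $\gamma\in\{j/\Lambda_n:0\le j<\Lambda_n\}$;
- *keys* in $\{\pm1\}^q$: one key $z$ for Thm. 1, and four keys $y^\pm,z^\pm$ for Thm. 2.

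Let $X=[N]\times\{\pm1\}$, with the uniform measure $\mu$. The twin of $\xi=(i,b)$ is $J\xi=(i,-b)$. We view the components of item $i$ as functions of $(i,b)$. For $j=1,2$, define $\alpha_j(i,b)=\nu_j^b$ and $\beta_j=\alpha_j\circ J$.

The *base functions* are the constant $1$ and the indicators of the values of each of $\tau,u_1,\dots,u_5$. Let $E\subset\mathbb R^X$ be their span.

Write $\phi_+=\max\{\phi,0\}$, and write $\langle\cdot\rangle$ for linear span. For $\alpha:X\to[0,1]$, define

$$G_p(\alpha)=\{(j/K_p-t_{p-1}(\alpha))_+:j\in[K_p]\}\qquad(p\ne r),$$

$$G_r(\alpha)=\{\mathbf 1[\tau=v]\,(j/K_r-t_{r-1}(\alpha))_+:j\in[K_r],\ v\in[m]\}.$$

The *record* $[\alpha]_p$ is the list $\alpha,G_1(\alpha),\dots,G_p(\alpha)$. Let $T_p(\alpha)=E+\langle[\alpha]_p\rangle$.

On $[0,1]$, the function $s_K$ is a constant plus a linear combination of the functions $(j/K-t)_+$. Hence $t_p(\alpha)\in T_p(\alpha)$. For large $M$, there are at most $4q$ base functions and a record has at most $3q+1$ entries, so $\dim T_p(\alpha)\le8q$.

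### A.3 The Domains

The distributions $D_A$ and $D_B$ are the images of $\mu$ under maps $x_A,x_B:X\to[-1,1]^M$. All lists below are padded with zeros to length $M$.

For Thm. 1,

$$x_A=\big(z/q,\ b,\ 2t_{2r}(\beta_1)-1,\ \text{base functions},\ [\gamma]_0,\ [\alpha_1]_0,\ [\beta_1]_{2r},\ [\alpha_2]_r,\ [\beta_2]_r\big),$$

$$x_B=\big(z/q,\ b,\ 2t_{2r}(\beta_2)-1,\ 2t_n(\gamma)-1,\ \text{base functions},\ [\gamma]_n,\ [\alpha_1]_r,\ [\beta_1]_r,\ [\alpha_2]_0,\ [\beta_2]_{2r}\big).$$

For Thm. 2,

$$x_A=\big(y^b/q,\ b,\ z^b/q,\ z^{-b}/q,\ \text{base functions},\ [\gamma]_0\big),\qquad x_B=\big(z^b/q,\ b,\ 2t_n(\gamma)-1\big).$$

We call $b$ the *label*, $2t_{2r}(\beta_j)-1$ the *check*, and $2t_n(\gamma)-1$ the *clock*. These coordinates take the values $\pm1$.

## B Summary of Notation

| Symbol | Explanation |
|---|---|
| $n,\ r,\ L$ | Minimal complexity, half the longest record, largest depth of a competing network |
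| $X,\ \mu,\ J$ | Index set of the points, its uniform measure, the twin map |
| $E,\ T_p(\alpha)$ | Span of the base functions, and of these together with $[\alpha]_p$ |
| $\theta$ | A function $X\to\{0,1\}$ that depends only on the item |
| $S_\theta$ | The involution of $X$ equal to $J$ where $\theta=1$ and to the identity elsewhere |
| $\phi^*,\ Y^*$ | $\phi\circ S_\theta$ and $\{\phi^*:\phi\in Y\}$ |
| $\theta Y$ | The space of products $\{\theta\phi:\phi\in Y\}$ |
| sign | $+1$ for a positive number and $-1$ otherwise |

## C Lemmas

Sec. C.1 identifies the discrepancy. Sec. C.2 builds networks, and Sec. C.3 proves limits on shallow networks.

### C.1 Properties of Discrepancies

**Lemma 1.** Let $M\ge3$, and let $D_1,D_2$ be finitely supported in $\mathbb R^M\setminus\{0\}$. Their discrepancy for $\rho_{\rm ray}$ equals

$$\sup_{f,g\text{ networks}}\big|D_1\{f\ne g\}-D_2\{f\ne g\}\big|.$$

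*Proof.* The discrepancy for $\rho_{\rm ray}$ is the largest value of $|D_1(R)-D_2(R)|$ over unions of rays $R$. Networks are positively homogeneous, so $\{f\ne g\}$ is such a union. It remains to show that, for a finite set $Z$ of points on distinct rays, every $Z_0\subset Z$ has the form $Z\cap\{f\ne g\}$.

Choose generic vectors $w,w'$. Let $W$ be invertible with first two rows $w$ and $-w+\lambda w'$, where $\lambda>0$ is small. For $x\in Z$,

$$\zeta(x):=\frac{\sigma(Wx)_2}{\sigma(Wx)_1}=a^{\pm1}\Big(-1+\lambda\frac{w'\cdot x}{w\cdot x}\Big),$$

where the exponent is the sign of $w\cdot x$. These numbers are distinct, by genericity and because $a\ne a^{-1}$.

A sum of narrow hat functions has the form $\sum_j\lambda_j|\zeta-\zeta_j|$, and we can choose it to be nonzero at $\zeta(x)$ exactly for $x\in Z_0$. The shear

$$v\mapsto v+\sum_j\lambda_j|v_2-\zeta_jv_1|\,e_3$$

then moves $\sigma(Wx)$, for $x\in Z$, exactly when $x\in Z_0$.

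This shear is a network. Two layers can apply $\sigma\circ\sigma$, or its inverse, to one coordinate while applying $\sigma^{-1}\circ\sigma$ to the others. Also, $|t|$ is a linear combination of $t$ and $\sigma(\sigma(t))$. Take $f=\sigma\circ W$, and let $g$ be $f$ followed by the shear. ∎

### C.2 Building Networks

We describe a network on a finite set by the spaces of functions that its layers span.

**Definition 2 (Step).** For subspaces $V,V'\subset\mathbb R^X$, we say that $V\to V'$ is a *step* if there are a subspace $U\ni1$ and functions $\phi_1,\dots,\phi_e,\psi_1,\dots,\psi_{e'}\in U$ such that

$$V=U+\langle(\phi_1)_+,\dots,(\phi_e)_+\rangle,\qquad V'=U+\langle(\psi_1)_+,\dots,(\psi_{e'})_+\rangle.$$

Its *width* is $\dim U+e+e'$. We refer to $\phi_+$, for $\phi\in U$, as a *ReLU of $U$*.

A step can be reversed, and it remains a step when all functions are composed with $S_\theta$. If $1\in V$, then $V\to V$ is an *idle* step. Steps can run in parallel: if each $V_j\to V_j'$ is a step, so is $\sum_jV_j\to\sum_jV_j'$, with width at most the sum of the widths.

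**Lemma 2.** Let $V_0\to\cdots\to V_n$ be steps of width at most $M$. Suppose that the coordinates of $x,x':X\to\mathbb R^M$ span $V_0$ and $V_n$, respectively. Then $x'=f\circ x$ for a network $f$ with $C(f)\le n$.

*Proof.* Two $M$-tuples of functions with the same span $V$ define two linear surjections $\mathbb R^M\to V$. They therefore differ by an invertible matrix. It thus suffices to find, for each step $V\to V'$, a tuple that spans $V$ and whose image under $\sigma$ spans $V'$.

Since $1\in U$ and $X$ is finite, $U$ has a basis of positive functions. Take this basis, the functions $\sigma^{-1}(\phi_j)$, the functions $\psi_j$, and zeros. Applying $\sigma$ gives the same basis, the $\phi_j$, the $\sigma(\psi_j)$, and zeros. The spans are as required, because

$$\sigma^{-1}(\phi)=\phi/a+(1-1/a)\phi_+,\qquad \sigma(\psi)=a\psi+(1-a)\psi_+.\qquad∎$$

If $\theta$ takes values in $\{0,1\}$ and $\lambda\ge\max|\phi|$, then

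$$\theta\phi=(\phi+\lambda(2\theta-1))_+-\lambda\theta,\qquad \theta\,\phi_+=(\phi-\lambda(1-\theta))_+.\tag{2}$$

In particular, $T_{p-1}(\alpha)\to T_p(\alpha)$ is a step for every $p$, including $p=r$.

**Lemma 3.** Let $Y$ contain $1$ and $\theta$, and be invariant under composition with $J$. Then $Y+\theta Y=Y^*+\theta Y^*$, and $Y\to Y+\theta Y\to Y^*$ are steps of width at most $2\dim Y$.

*Proof.* Since $\phi^*=(1-\theta)\phi+\theta(\phi\circ J)$, we have $Y^*+\theta Y^*\subset Y+\theta Y$. The involution $S_\theta$ commutes with $J$ and preserves $\theta$. Hence $Y^*$ satisfies the same hypotheses as $Y$, which gives the opposite inclusion. The two steps follow from Eq. 2, with $U=Y$ and $U=Y^*$. ∎

For $(\alpha,\beta)=(\alpha_j,\beta_j)$, write

$$\mathrm{Mid}_j=T_r(\alpha)+T_r(\beta),\qquad \mathrm{Far}_j=T_0(\alpha)+T_{2r}(\beta).$$

The space $\mathrm{Mid}_j$ is invariant under $J$. It reaches $\mathrm{Far}_j$ in $r$ steps, by shortening one record and extending the other. Choosing between twins through Lem. 3 costs two more steps. The next lemma saves them when the choice depends only on the class.

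**Lemma 4.** If $\theta$ is a function of the class, then $\mathrm{Mid}_j$ reaches $\mathrm{Far}_j^*$ in $r$ steps, and $\mathrm{Far}_j$ reaches $\mathrm{Mid}_j^*$ in $r$ steps. All these steps have width at most $40q$.

*Proof.* We have $\theta\in E$ and $T_p(\alpha)^*=T_p(\alpha^*)$. Let $Y=T_{r-1}(\alpha)+T_{r-1}(\beta)$. On each class, $(\alpha^*,\beta^*)$ equals $(\alpha,\beta)$ or $(\beta,\alpha)$. Since each function in $G_r$ is supported on one class,

$$G_r(\alpha)\cup G_r(\beta)=G_r(\alpha^*)\cup G_r(\beta^*).$$

All these functions are ReLUs of $Y$.

**Step 1.** Take $U=Y+\langle G_r(\beta^*)\rangle$, which contains $t_r(\beta^*)$. Remove $G_r(\alpha^*)$, and add $G_{r+1}(\beta^*)$ and $\theta Y$. By Lem. 3, the resulting space is

$$T_{r-1}(\alpha^*)+T_{r+1}(\beta^*)+\theta Y^*.$$

**Step 2.** Recall that $r\ge2$, and take $U=T_{r-2}(\alpha^*)+T_{r+1}(\beta^*)$. Over $U$, the current space is spanned by $G_{r-1}(\alpha^*)$, by $\theta G_{r-1}(\alpha^*)$, and by the products $\theta\phi$ with $\phi\in T_{r-2}(\alpha^*)+T_{r-1}(\beta^*)\subset U$. By Eq. 2, each of these is a ReLU of $U$, up to an element of $U$. Remove them and add $G_{r+2}(\beta^*)$. This gives

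$$T_{r-2}(\alpha^*)+T_{r+2}(\beta^*).$$

**Remaining steps.** Shortening the first record and extending the second reaches $\mathrm{Far}_j^*$ after $r-2$ more steps.

In every step, $\dim U\le16q$ and at most $19q$ functions are added or removed. For the second claim, compose the whole sequence with $S_\theta$ and reverse it. ∎

The next lemma adapts the block bit extraction of Bartlett et al. (2019) to steps.

**Lemma 5.** Let $M$ be large and let $\theta$ be any function of the address. Then $E$ reaches a space containing $E$ and $\theta$ in $4k$ steps of width at most $6q$.

*Proof.* Suppose that $\phi$ is an element of $V$ plus a linear combination of at most $q$ ReLUs of $V$. Then $V$ reaches $V+\langle\phi\rangle$ in two steps: add the ReLUs, and then remove them with $U=V+\langle\phi\rangle$. We adjoin $2k$ functions in this way.

Let $Q=2^\kappa$. Choose integers $0\le I(u_1,u_2,u_3)<Q^k$ such that $\theta(u)$ is bit $u_5$ of digit $u_4$ of $I$ in base $Q$. Digits are numbered from the least significant one.

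**Lookup.** For $j=1,\dots,k$, adjoin

$$\sum_{v\in[q]}\Big(I(u_1,v,j)-Q^k\big(2-\mathbf 1[u_2=v]-\mathbf 1[u_3=j]\big)\Big)_+.$$

The arguments belong to $E$. These $k$ functions sum to $R_k:=I(u_1,u_2,u_3)$.

**Digits.** For $p=k,\dots,2$, adjoin

$$R_{p-1}=R_p\bmod Q^{p-1}=R_p-Q^{p-1}\sum_{v=1}^{Q-1}\mathbf 1[R_p\ge vQ^{p-1}].$$

This uses fewer than $2Q$ ReLUs, since $\mathbf 1[R\ge t]=(R-t+1)_+-(R-t)_+$ for integers. With $R_0=0$, the space now contains each digit $\Delta_p=(R_p-R_{p-1})/Q^{p-1}$.

**Selection.** Sum the indicators of

$$\Delta_p-v+Q\big(2-\mathbf 1[u_4=p]-\mathbf 1[u_5=e]\big)=0$$

over $p\in[k]$, $e\in[\kappa]$, and those $0\le v<Q$ whose bit $e$ is one. The sum is $\theta$. For integers, $\mathbf 1[t=0]=(t+1)_+-2t_++(t-1)_+$. Hence this uses at most $3k\kappa Q\le q$ ReLUs. ∎

### C.3 Limits of Shallow Networks

**Lemma 6** (after Bartlett et al., 1998). Fix $t$ points $x_j\in\mathbb R^M$ and $t$ affine functionals $\psi_j$. As $f$ ranges over the networks with $C(f)\le L$, where $L\ge1$, the signs of the numbers $\psi_j(f(x_j))$ form at most $e^{\Phi(t)}$ patterns, with

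$$\Phi(t)=O\big(L^2M^2\ln(2LMt)\big).$$

*Proof.* We use Warren's bound, as stated by Bartlett et al. (2019): $s\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $2(2esd/p)^p$ sign patterns. For every $s\ge1$, it follows that there are at most $2(2esd)^p$.

Fix a depth of at most $L$. There are $p\le(L+1)M^2$ weights. Once the activation signs in the earlier layers are fixed at all $x_j$, the $tM$ inputs to the next layer are polynomials of degree at most $L+1$ in the weights. The same holds for the $t$ final values. Multiply the bounds over at most $L+1$ stages, and sum over the depths. ∎

Since $N=(LM)^3$, we have $\Phi(NM)=o(N)$ as $M\to\infty$, uniformly in $L$.

A network $f$ *forges* a key if the following holds for some point $x=x_A(\xi)$ or $x=x_B(\xi)$ whose definition does not involve that key: the signs of the first $q$ coordinates of $f(x)$ agree with the key in more than $3q/4$ places.

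**Lemma 7.** With probability tending to one as $M\to\infty$, the items have the following properties.

(a) Every class has measure at least $1/(2m)$. Every address has measure between $1/(2|\Omega|)$ and $2/|\Omega|$.

(b) Every network of complexity at most $L$ forges fewer than $\eta N$ keys.

(c) If $C(f)\le n-1$, the set of $\xi$ for which $f(x_A(\xi))$ and $x_B(\xi)$ have the same sign in the clock coordinate has measure at most $1/2+\eta$.

(d) In the construction for Thm. 1, let $x$ be $x_A$ or $x_B$, and let $C(\Pi)\le2r-1$. Let $\mathcal F$ be the set of $\xi$ for which $\Pi(x(\xi))$ and $x(J\xi)$ have the same sign in the label coordinate. Define $\mathcal G$ in the same way for the check coordinate. Then

$$\mu(\mathcal F\cap\mathcal G)\le\mu(\mathcal F\setminus\mathcal G)+\eta.$$

*Proof.* **Part (a).** Both $N/m$ and $N/|\Omega|$ are at least $M/\log_2M$. The claim follows from Chernoff's bound and a union bound.

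**Part (b).** Suppose that $f$ forges at least $\eta N$ keys, and choose a witness point for each. Each witness involves at most three keys.

Mark each forged key independently with probability $1/4$, and retain a marked key if its witness involves no marked key. Each forged key is retained with probability at least $\frac14(\frac34)^3>\frac1{10}$. Hence there is a set of $s=\lceil\eta N/10\rceil$ forged keys whose witnesses involve no key of the set.

There are at most $(4N)^{2s}$ choices for the indices of these keys and of their witnesses. Fix one choice, and condition on all the randomness except the $s$ keys. The witnesses are then fixed. By Lem. 6, networks produce at most $e^{\Phi(NM)}$ sign patterns on their first $q$ output coordinates.

By Hoeffding's inequality, a fixed pattern agrees with each of the $s$ keys in more than $3q/4$ places with probability at most $e^{-sq/8}$. The total probability is at most

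$$\exp\big(2s\ln(4N)+\Phi(NM)-sq/8\big)\le\exp\big(\Phi(NM)-sq/16\big)\longrightarrow0.$$

**Part (d).** Consider $x_A$. The case of $x_B$ is the same, with $\alpha_2$ in place of $\alpha_1$. Fix $b$, and first let the item be random.

Condition on all its components except $\alpha_1=\nu_1^b$. The point $x_A$ then moves along a line as $\alpha_1$ ranges over its $\Lambda_{2r}$ values. The check of its twin is $2t_{2r}(\alpha_1)-1$, which alternates in sign along these values.

Each layer divides an affine piece of this line into at most $M+1$ pieces. On each final piece, each of the two relevant output coordinates changes sign at most once. Thus the line splits into at most $3(M+1)^{2r-1}$ intervals on which both signs are constant.

On each interval, the numbers of seeds with a right and a wrong check sign differ by at most one. By Eq. 1,

$$\big|\Pr(\mathcal F\cap\mathcal G)-\Pr(\mathcal F\setminus\mathcal G)\big|\le\eta/4.$$

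We now pass to the $N$ sampled items. Consider a family of events that has at most $S$ traces on any $N$ points. With probability at least $1-8Se^{-Nv^2/32}$, all its empirical frequencies are within $v$ of the true probabilities (Devroye et al., 1996, Thm. 12.5).

Apply this to both families of events, for both values of $b$ and both domains, with $v=\eta/4$ and $S\le e^{\Phi(2N)}$. The failure probability tends to zero, and (d) follows.

**Part (c).** Repeat the proof of (d) with $\gamma$ in place of $\alpha_1$, the clock in place of the check, and $\mathcal F$ equal to the whole space. Use Eq. 1 with $p=n$. ∎

## D Proofs of the Main Results

Fix items that satisfy Lem. 7. We use two facts, which hold for all three costs.

First, let $x,x'\in\{x_A,x_B\}$ and let $f$ be a network. By Birkhoff's theorem, the discrepancy $\epsilon$ between the images of $\mu$ under $f\circ x$ and $x'$ is attained by a permutation $\pi$ of $X$:

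$$\epsilon=\mathbb E_{\xi\sim\mu}\,\rho\big(f(x(\xi)),x'(\pi\xi)\big).$$

Call $\xi$ *close* if its cost is less than $1/4$. The points that are not close have measure at most $4\epsilon$.

Second, if $\xi$ is close, then $f(x(\xi))$ and $x'(\pi\xi)$ have the same signs in whichever of the label, check and clock coordinates $x'$ has. Their signs also agree in more than $3q/4$ of the first $q$ coordinates.

### D.1 Proof of Thm. 1

**Part 1: lower bound on the complexity.** Call $\xi$ *good* if it is close and $\pi\xi\in\{\xi,J\xi\}$. If $\xi$ is close but not good, the network forges the key of $\pi\xi$. Each key belongs to two elements of $X$, and $\pi$ is a bijection. By Lem. 7(b),

$$\mu(\text{not good})\le4\epsilon+\eta.\tag{3}$$

Let $C(f)\le n-1$ and $\epsilon=\operatorname{disc}(f\circ D_A,D_B)$. Twins have the same clock, so $f$ produces the right clock sign at every good point. By Lem. 7(c),

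$$1-4\epsilon-\eta\le1/2+\eta.$$

Hence $\epsilon\ge1/8-\eta/2\ge1/10$.

**Part 2: rigidity.** Let $C(\Pi)\le2r-1$ and $\epsilon=\operatorname{disc}(\Pi\circ D_A,D_A)$. Eq. 3 holds here as well.

A good point $\xi$ lies in $\mathcal F$ exactly when $\pi\xi=J\xi$, and in that case it also lies in $\mathcal G$. Thus $\mu(\mathcal F\setminus\mathcal G)\le4\epsilon+\eta$. Lem. 7(d) now gives $\mu(\mathcal F)\le8\epsilon+3\eta$. Therefore,

$$d_A(\Pi,\mathrm{Id})\le\epsilon+\mu(\pi\xi\ne\xi)\le\epsilon+\mu(\mathcal F)+\mu(\text{not good})\le13\epsilon+4\eta\le13\epsilon+\delta.$$

The proof for $B$ is identical.

**Part 3: the mappings.** We construct networks $f_\theta$ with

$$C(f_\theta)\le n,\qquad f_\theta\circ x_A=x_B\circ S_\theta.\tag{4}$$

They are exact, because $S_\theta$ preserves $\mu$. By Part 1, their complexity is exactly $n$, which proves item 1 of the theorem.

Let $Z$ be the span of $1$ and the key coordinates. The coordinates of $x_A$ and of $x_B\circ S_\theta$ span, respectively,

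$$Z+\langle1,b\rangle+T_0(\gamma)+\mathrm{Far}_1+\mathrm{Mid}_2$$

and

$$Z+\langle1,b^*\rangle+T_n(\gamma)+\mathrm{Mid}_1^*+\mathrm{Far}_2^*.$$

We join these spaces by $n$ steps, treating the summands in parallel. The space $Z$ is idle throughout, and the clock record is extended at every step.

*Case (i): $\theta$ is a function of the class.* Lem. 4 handles the last two summands in $r\le n$ steps. Lem. 3, with $Y=\langle1,\theta,b\rangle$, handles the label in two steps. Including $\theta$ in $Y$ does not change the total space, since $\theta\in E$. Each summand is idle once it is finished.

*Case (ii): $r\le n-6$ and $\theta$ is a function of the address.* Here $r+4k+2\le n$. Since $n\le2r$, we also have $4k\le r$. Add a summand $E$, which does not change either total space, and use the following schedule. Each summand is idle at all other steps.

| Summand | Steps | Action |
|---|---|---|
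| $E$ | $1,\dots,4k$ | compute $\theta$ by Lem. 5 |
| $E$ | $n-4k+1,\dots,n$ | reverse that computation |
| label | $4k+1,\ 4k+2$ | $b$ to $b^*$, by Lem. 3 |
| first pair | $1,\dots,r$ | $\mathrm{Far}_1$ to $\mathrm{Mid}_1$ |
| first pair | $r+1,\ r+2$ | $\mathrm{Mid}_1$ to $\mathrm{Mid}_1^*$, by Lem. 3 |
| second pair | $4k+1,\ 4k+2$ | $\mathrm{Mid}_2$ to $\mathrm{Mid}_2^*$, by Lem. 3 |
| second pair | $4k+3,\dots,4k+r+2$ | $\mathrm{Mid}_2^*$ to $\mathrm{Far}_2^*$ |

Lem. 3 is applied to each summand with $\theta$ adjoined. This does not change the total space, because $\theta$ is present from the end of step $4k$ to the end of step $n-4k$, and all these applications fall within that period.

In both cases there are at most six summands, each with steps of width at most $40q$. The total width is at most $240q\le M$, so Lem. 2 gives Eq. 4.

**Part 4: counting.** Twins have opposite labels, so the cost between them is one. Hence

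$$d_A(f_\theta,f_{\theta'})=\mu(\theta\ne\theta').$$

By greedy selection and Hoeffding's inequality, there are at least $e^{t/8}$ binary strings of length $t$ with pairwise Hamming distances at least $t/4$. By Lem. 7(a), such strings give mappings at distance at least $1/8$, whether they are indexed by classes or by addresses.

In case (i), $t=m\ge M/(500K_r)$ for large $M$, and $K_r$ depends only on $n$ and $\delta$. In case (ii), $t=|\Omega|=q^2k^2\kappa$ with $k\ge(n-r)/9$. These give the two counts. ∎

### D.2 Proof of Thm. 2

**Part 1: rigidity.** In either domain, the first $q$ coordinates of a point hold a key that no other point of that domain involves. Let $C(\Pi)\le L$ and $\epsilon=\operatorname{disc}(\Pi\circ D_A,D_A)$. Every close $\xi$ with $\pi\xi\ne\xi$ yields a different forged key. By Lem. 7(b),

$$d_A(\Pi,\mathrm{Id})\le\epsilon+\mu(\pi\xi\ne\xi)\le5\epsilon+\eta.$$

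The same holds for $B$.

**Part 2: lower bound on the complexity.** A point of $A$ involves only the keys of its own item. Part 1 of Appendix D.1 therefore applies, and every network with $C(f)\le n-1$ has $\operatorname{disc}(f\circ D_A,D_B)\ge1/10$.

**Part 3: the mappings.** Let $\theta$ be any function of the address, and compute it in $4k$ steps by Lem. 5. Let $Y$ be the span of $1$, $\theta$, $b$ and the coordinates of $z^b$ and $z^{-b}$. By Lem. 3, one more step gives a space that contains $Y^*$. This uses $4k+1\le n$ steps. In parallel, extend $T_0(\gamma)$ to $T_n(\gamma)$, and leave everything else idle. The total width is less than $M$.

The final space contains every coordinate of $x_B\circ S_\theta$. By Lem. 2, there are a network $f$ with $C(f)\le n$ and a possibly singular matrix $W$ such that

$$W\circ f\circ x_A=x_B\circ S_\theta.$$

Since $X$ is finite, we can replace $W$ by an invertible matrix that changes every output by at most $\min\{\epsilon,1/100\}$ in the $\ell_1$ norm. The resulting network has discrepancy at most $\epsilon$. By Part 2, it is minimal and $C^\epsilon_{A,B}=n$.

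As in Part 4 of Appendix D.1, at least $e^{|\Omega|/8}$ of these networks have pairwise distances at least $1/8-2/100>1/10$. Since $k\ge n/8$, the stated count follows. ∎

### D.3 Proofs of Prop. 2 and the Corollaries

*Proof of Prop. 2.* First let the cost be invariant. For support points $x$ of $A$ and $y$ of $B$, whether $\rho(f(x),y)=0$ is determined by the signs of at most $2M+1$ affine functionals of $f(x)$. A minimal mapping has such a $y$ for all $x$ outside a set of measure at most $\epsilon$. Two minimal mappings with the same signs are therefore at distance at most $\epsilon$.

For $\rho_{\rm W}$, compare every coordinate of every $f(x)$ with all multiples of $1/(40M)$ in $[-1,1]$. If two mappings give the same signs, their outputs are within $1/40$ of each other after clipping to $[-1,1]^M$. Clipping moves a minimal mapping by at most $\epsilon$, since $D_B$ is supported in this cube. Their distance is therefore at most $3/40$.

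In both cases, minimal mappings at distance at least $1/10$ have different sign patterns on $O(N'^2M^2)$ tests. Apply Lem. 6 with $L=n$. ∎

*Proof of Cor. 1.* Suppose that two of the mappings, $f$ and $g$, are $\epsilon_1$-similar. Write $f=W\circ\sigma\circ f_0$ and $g=V\circ\sigma\circ g_0$, where $f_0$ and $g_0$ are the partial networks for $i=n$.

The network $g_0^{-1}\circ f_0$ has complexity at most $2n-2$, and it changes $D_A$ by a discrepancy of at most $\epsilon_1$. By rigidity of $A$ and invariance,

$$d_A(f_0,g_0)\le\lambda:=13\epsilon_1+\delta.$$

The linear map $R=VW^{-1}$ then satisfies $d_A(R\circ f,g)\le\lambda$. Since $f$ and $g$ are exact, $\operatorname{disc}(R\circ D_B,D_B)\le\lambda$. By rigidity of $B$,

$$d_A(R\circ f,f)=d_B(R,\mathrm{Id})\le13\lambda+\delta.$$

Hence $d_A(f,g)\le14\lambda+\delta=197/2000<1/8$, a contradiction. ∎

*Proof of Cor. 2.* Let the target be $f_\theta$, where $\theta$ is a uniformly random function of the address. Each query reveals $\theta$ at one address. After at most $|\Omega|/8$ queries, the remaining addresses have measure at least $3/4$, by Lem. 7(a).

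At a point with such an address, the target is equally likely to be either of two twins, and the cost between them is one. Any prediction therefore has expected cost at least $1/2$ there. The expected distance is at least $3/8$ on average over $\theta$, and hence for some $\theta$. Finally, $|\Omega|/8\ge c(n-r)^2M^2\ln M$. ∎
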